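# A polynomial-time method for nonsmooth equations that are accretive in an ℓ_p norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $1<p<\infty$. Suppose that a function is bounded and strongly accretive in the $\ell_p$ norm on a cube, and has a root in the central third of that cube. We give a deterministic method that approximates the root in time polynomial in the dimension and in the logarithms of the condition number and the accuracy. For Lipschitzian functions, this globalizes the nonsmooth Newton method and retains its superlinear rate at a semismooth root. It also yields an $\varepsilon$-fixed point of any $\ell_p$-nonexpansive self-map of $[0,1]^n$ in time polynomial in $n$ and $\log(1/\varepsilon)$. The polynomials depend on $p$. When the generalized Jacobians lie in an arbitrary given compact convex set of nonsingular matrices, we obtain a polynomial bound on the number of function evaluations only.

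*Key words:* Newton's method, generalized Jacobian, accretive function, contraction, polynomial time.

## 1. Introduction

Consider the equation

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is locally Lipschitzian. Kummer [13] and Qi and Sun [17] studied the iteration

$$x^{k+1}=x^k-V_k^{-1}F(x^k),\qquad V_k\in\partial F(x^k), \tag{1.2}$$

where $\partial F$ is Clarke's generalized Jacobian [5]. Qi and Sun proved local superlinear convergence to a semismooth root $x^*$ at which every member of the convex set $\partial F(x^*)$ is nonsingular. Their global theorem is a contraction estimate, and it requires the linearization errors to be small throughout a ball. How much work is needed when the Jacobian has large jumps, the equation is ill-conditioned, and the starting point is far from the root?

Without structure, the work can be exponential in $n$ [11]. Nonsingularity supplies some structure. By the separation theorem, a compact convex set of matrices contains no singular matrix if and only if each $v\ne0$ has a test vector $a(v)$ with $\langle a(v),Vv\rangle>0$ for all $V$ in the set. The choice $a(v)=v$ corresponds to monotonicity. In that case each value of $F$ confines the root to a half-space, and the ellipsoid method applies. For nonlinear $a$, the root is confined only to a cone, which need not be convex.

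We treat the test vectors of the $\ell_p$ norms. Throughout, $1<p<\infty$ is fixed and

$$r=p-1,\qquad \bar r=\min\{1,r\},\qquad \varphi(t)=|t|^r\operatorname{sign}t,\qquad \psi=\varphi^{-1}.$$

Both functions act on vectors componentwise. We call $F$ *strongly accretive with modulus* $\mu>0$ on a set if

$$\langle\varphi(x-y),F(x)-F(y)\rangle\ge\mu\|x-y\|_p^p \tag{1.3}$$

for all $x,y$ in that set. We call it *accretive* if (1.3) holds with $\mu=0$.

Our main result, Theorem 3.3, assumes that (1.3) and $\|F\|_\infty\le1$ hold on $[-1,2]^n$, and that $F$ has a root in $[0,1]^n$. It locates this root within $\varepsilon$ in time polynomial in $n$ and $\log(1/(\mu\varepsilon))$.

The principal example is $F(x)=x-T(x)$ with $T$ an $\ell_p$-contraction. The complexity of this problem has been studied extensively; see [6, 7]. For $p=2$, polynomial algorithms are due to Sikorski, Tsay and Woźniakowski [19] and to Huang, Khachiyan and Sikorski [12]. For other $p$, Fearnley, Gordon, Mehta and Savani [7] gave algorithms that are polynomial in fixed dimension. Chen, Li and Yannakakis [3] showed that polynomially many *evaluations* suffice for $p=\infty$, and Haslebacher, Lill, Schnider and Weber [10] extended this to all $p$. Those two results give no polynomial bound on the time needed to choose the evaluation points.

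Even integers $p$ are special, because $\varphi$ is then a polynomial. We recall an announcement of a polynomial-time algorithm for that case by Daskalakis, Farina and Zhang. We have not been able to check it, and we claim no priority for even $p$. To our knowledge, no polynomial-time algorithm was known for any other $p$.

In Section 2 we construct finite distributions on which $F$ is balanced against separable polynomial fields, and we show how to smooth $\varphi$ with a controlled loss in the accretivity inequality. In Section 3 we prove the main theorem and combine the method with (1.2). Section 4 treats fixed points and complementarity problems. In Section 5 we bound the number of evaluations for arbitrary convex sets of nonsingular Jacobians.

## 2. Accretive functions of several variables

Constants, including those in $O(\cdot)$, may depend on $p$. Time means Turing time with an oracle that returns $F$ at a rational point to any requested number of digits. If $p$ is irrational, its digits are supplied in the same way. A *separable field* is a function of the form $g(x)=(g_1(x_1),\dots,g_n(x_n))$.

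**Proposition 2.1.** *Let $F$ be locally Lipschitzian near a convex set $Q$, and let $\mu>0$. Suppose that*

$$\langle\varphi(v),Vv\rangle\ge\mu\|v\|_p^p\qquad\text{for all }v\in\mathbb R^n,\ x\in Q,\ V\in\partial F(x). \tag{2.1}$$

*Then all these $V$ are nonsingular, and (1.3) holds on $Q$.*

**Proof.** Hölder's inequality gives $\langle\varphi(v),u\rangle\le\|v\|_p^r\|u\|_p$. Hence $\|Vv\|_p\ge\mu\|v\|_p$. By [5, Proposition 2.6.5], $F(x)-F(y)$ is a convex combination of vectors $V(x-y)$ with $V\in\partial F([x,y])$. This gives (1.3). □

The next lemma requires neither continuity nor accretivity. Its proof is the ellipsoid argument of Papadimitriou and Roughgarden [16]. Related certificates for variational inequalities appear in [2, 15, 20].

Let $X=\prod_jX_j$ be a rational box with nonempty interior, and let $N\ge1$. A separable field $g$ is *admissible* if each $g_j$ is a polynomial of degree at most $N$, satisfies $|g_j|\le1$ on $X_j$, is nonpositive at the left endpoint of $X_j$, and is nonnegative at the right endpoint.

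**Lemma 2.2.** *Let $\Phi:X\to\mathbb R^n$ satisfy $\|\Phi\|_\infty\le2$. Let $0<\zeta<1$ and $d=n(N+1)$. Using $O(d^2\log(d/\zeta))$ evaluations, one can find points $x^l\in X$ and weights $\lambda_l\ge0$ with sum one such that*

$$\sum_l\lambda_l\langle g(x^l),\Phi(x^l)\rangle\le\zeta\qquad\text{for every admissible }g. \tag{2.2}$$

*The time is polynomial in $d$, $\log(1/\zeta)$ and the encoding length of $X$.*

**Proof.** Identify each $X_j$ affinely with $[-1,1]$, and identify a field with its Chebyshev coefficients. Let $P\subset\mathbb R^d$ be the polytope defined by the $2n$ endpoint conditions and the bound $2$ on the modulus of each coefficient. It contains every admissible field. It also contains a cube of side $1/(N+1)$ centered at the field $g_j(t)=t$. Every $g\in P$ satisfies $\|g(x)\|_1\le2d$ on $X$.

Given a rational $g\in P$, bisection in each coordinate finds a rational $x$ with $\|g(x)\|_1\le\zeta/12$. This takes polynomial time, since $|g_j'|\le2N^2(N+1)$. Obtain a rational $v$ with $\|v-\Phi(x)\|_\infty\le\zeta/(4d)$. The linear functional $f(\tilde g)=\langle\tilde g(x),v\rangle$ satisfies $f(g)\le\zeta/4$, and $|f|\le6d$ on $P$.

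Run the ellipsoid method [8, Section 3.2] from a ball containing $P$. At a center outside $P$, cut with a violated inequality of $P$. At a center in $P$, construct a functional $f_l$ as above and cut with the violated inequality $f_l\ge\zeta/3$. Stop if $f_l$ is identically zero, or when the volume falls below $(\theta/(N+1))^d$, where $\theta=\zeta/(72d)$. There are $O(d^2\log(d/\zeta))$ steps.

We claim that $\max_{g\in P}\min_lf_l(g)<\zeta/2$. Suppose instead that all $f_l(g)\ge\zeta/2$ for some $g\in P$. On $(1-\theta)g+\theta P$ we then have $f_l\ge\zeta/2-12d\theta=\zeta/3$. This set lies in the last ellipsoid, which contradicts the volume bound.

Linear programming duality now gives weights, computable in polynomial time, with $\sum_l\lambda_lf_l\le\zeta/2$ on $P$. Replacing each $v$ by the exact value of $\Phi$ adds at most $\zeta/2$. □

We would like to use (2.2) with $g(x)=\varphi(x-x^*)$. Unless $p$ is even, polynomials of degree $N$ approximate this field only to within a power of $1/N$, whereas $\mu$ may be exponentially small. We therefore replace the field by a smoother one.

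The replacement comes from a network of three nonlinear resistors, in the spirit of Minty [14]. A node $y$ is joined to $x$, $z$ and $w$, and a small nonzero current $h(w)$ leaves the network at $w$. The resistors have random lengths.

Fix an integer $m\ge1$ and put $M=2(m+2)$. Let $\omega_1,\omega_2,\omega_3$ be independent, each distributed as one plus the mean of $m+2$ independent uniform variables on $[0,1]$. They take values in $[1,2]$. Their distribution function $G$ is of class $C^{m+1}$, and

$$|G^{(k)}|\le M^k,\qquad 0\le k\le m+1. \tag{2.3}$$

Indeed, each differentiation replaces one uniform density in the convolution by a signed measure of total variation $M$. For $0<\sigma\le1$ and real $x,z$, consider the scalar equations

$$J=\varphi\Big(\frac{x-y}{\omega_1}\Big),\qquad I=\varphi\Big(\frac{z-y}{\sigma\omega_2}\Big),\qquad J+I=\varphi\Big(\frac{y-w}{\sigma\omega_3}\Big)=h(w). \tag{2.4}$$

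Put $b=3^r+1$ and $\gamma=\mathbb E(\omega_1+\sigma\omega_2)^{-r}$, so that $4^{-r}\le\gamma\le1$.

**Lemma 2.3.** *Let $h:\mathbb R\to\mathbb R$ be continuous and nondecreasing, with $0<\kappa\le|h|\le\tau\le1$. Then (2.4) has a unique solution $(y,w,J,I)$, which is continuous in $(x,z,\omega)$. Moreover:*

(i) *$I$ is nondecreasing in $z$.*

(ii) *$|\mathbb EJ-\gamma\varphi(x-z)|\le\tau$ and $|\mathbb EI-\gamma\varphi(z-x)|\le\tau$.*

(iii) *If $|x-z|\le3$, then $|J|,|I|\le b$ and $|y-z|,|w-z|\le4\psi(b)\sigma$.*

(iv) *Put $\Delta=\sigma\psi(\kappa/2)$ and let $N\ge20M/\Delta$. Fix $z$. On any interval of length $3$ in $[z-3,z+3]$, the function $x\mapsto\mathbb EJ$ is uniformly within*

$$C_0M\log(3/\kappa)\,2^{-m}$$

*of a polynomial of degree at most $N$. Here $C_0$ depends only on $p$.*

**Proof.** For each $y$, the equation $y=w+\sigma\omega_3\psi(h(w))$ has a unique solution $w$, which is continuous and increasing in $y$. Put $R(y)=h(w)$ and

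$$\Lambda(y)=R(y)+\varphi\Big(\frac{y-z}{\sigma\omega_2}\Big).$$

Then $\Lambda$ is an increasing homeomorphism of $\mathbb R$, and (2.4) reduces to $\varphi((x-y)/\omega_1)=\Lambda(y)$. This gives existence, uniqueness and continuity. The solution $y$ increases with $z$, and $I=R(y)-\varphi((x-y)/\omega_1)$ increases with $y$. This proves (i).

We have $x-z=\omega_1\psi(J)+\sigma\omega_2\psi(-I)$. Hence $\varphi((x-z)/(\omega_1+\sigma\omega_2))$ lies between $J$ and $-I$, and these two numbers differ by at most $\tau$. This proves (ii) and the bounds on $J$ and $I$ in (iii). The remaining bounds follow from $|y-z|\le2\sigma\psi(b)$ and $|y-w|\le2\sigma$.

For (iv) we may assume $h>0$, by changing the signs of all variables and replacing $h$ with $-h(-\,\cdot)$. For real $\theta$, let $P_\theta(x)=\Pr(J>\theta)$. Since $x=\Lambda^{-1}(J)+\omega_1\psi(J)$,

$$J>\theta\iff x-\omega_1\psi(\theta)>\Lambda^{-1}(\theta). \tag{2.5}$$

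Note that $\Lambda$ depends on neither $x$ nor $\omega_1$.

Suppose first that $|\theta|\ge\kappa/2$. Given $\omega_2$ and $\omega_3$, the probability of (2.5) is $G(a)$ or $1-G(a)$, where $a=(x-\Lambda^{-1}(\theta))/\psi(\theta)$. By (2.3), $|P_\theta^{(k)}|\le(M/\Delta)^k$ for $k\le m$.

Suppose next that $|\theta|<\kappa/2$. Condition on $\omega_1$ and put $t=x-\omega_1\psi(\theta)$. The event (2.5) becomes

$$R(t)>\theta+Y,\qquad Y=\varphi\Big(\frac{z-t}{\sigma\omega_2}\Big).$$

Here $R(t)\in[\kappa,\tau]$ is independent of $Y$. For $v>0$, the inequality $R(t)>v$ is equivalent to $h(t-\sigma\omega_3\psi(v))>v$. Put $\bar w(v)=\sup\{w:h(w)\le v\}\in[-\infty,\infty]$. Then

$$\Pr(R(t)>v)=G\Big(\frac{t-\bar w(v)}{\sigma\psi(v)}\Big),\qquad \Pr(Y<v)=1-G\Big(\frac{z-t}{\sigma\psi(v)}\Big).$$

Write $G_1(a)=aG'(a)$. The conditional probability of (2.5) is therefore

$$1-G\Big(\frac{z-t}{\sigma\psi(\kappa-\theta)}\Big)+\int_{\kappa-\theta}^{\tau-\theta}G\Big(\frac{t-\bar w(\theta+v)}{\sigma\psi(\theta+v)}\Big)\,G_1\Big(\frac{z-t}{\sigma\psi(v)}\Big)\frac{dv}{rv}.$$

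Each argument of $G$ or $G_1$ is either infinite for all $t$, or affine in $t$ with slope at most $1/\Delta$ in modulus. Also $|G_1^{(k)}|\le2M^{k+1}+kM^k\le3M^{k+1}$ for $k\le m$, and the integration range lies in $[\kappa/2,3/2]$. Leibniz's rule gives

$$|P_\theta^{(k)}|\le\big(1+3Mr^{-1}\log(3/\kappa)\big)(2M/\Delta)^k,\qquad k\le m. \tag{2.6}$$

These uniform bounds justify differentiation under the integrals. The estimate (2.6) also holds in the first case.

For $|x-z|\le3$ we have $\mathbb EJ=-b+\int_{-b}^bP_\theta(x)\,d\theta$. Its $m$th derivative is thus at most $C_0M\log(3/\kappa)(2M/\Delta)^m$ in modulus. By Jackson's theorem [4, Chapter 4, Section 6], if $N\ge2m$, a function $f\in C^m[-1,1]$ is within $(\pi/N)^m\|f^{(m)}\|_\infty$ of a polynomial of degree at most $N$. On an interval of length $3$, the factor is at most $(5/N)^m$. Since $(5/N)(2M/\Delta)\le1/2$, assertion (iv) follows. □

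**Remark.** The system (2.4) is homogeneous. If $\kappa s^r\le|h|\le\tau s^r$, then Lemma 2.3 holds with all lengths multiplied by $s$ and all bounds on currents multiplied by $s^r$. The required degree $N$ does not change.

Now let $x,z$ be vectors and let $h$ be a separable field with such components. Solve (2.4) in every coordinate, using the *same* $\omega_1,\omega_2,\omega_3$ in all of them. This defines vectors $y,w,J,I$.

**Proposition 2.4.** *If $F$ is accretive on a set containing $x,y,z,w$, then*

$$\langle J,F(x)\rangle+\langle I,F(z)\rangle\ge\langle h(w),F(w)\rangle. \tag{2.7}$$

**Proof.** The vectors $J$, $I$ and $h(w)$ are positive multiples of $\varphi(x-y)$, $\varphi(z-y)$ and $\varphi(y-w)$. Hence

$$\langle J,F(x)-F(y)\rangle+\langle I,F(z)-F(y)\rangle+\langle h(w),F(y)-F(w)\rangle\ge0.$$

The terms containing $F(y)$ cancel, because $J+I=h(w)$. □

## 3. A polynomial-time method

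Let $Q=[-1,2]^n$ and $0<\mu,\varepsilon\le1$. We make the following assumption.

**(A)** *The function $F:Q\to\mathbb R^n$ satisfies (1.3) and $\|F\|_\infty\le1$ on $Q$, and $F(x^*)=0$ for some $x^*\in[0,1]^n$.*

Other cubes and other bounds on $F$ reduce to (A) by scaling.

We first fix the parameters. Put

$$q=\tfrac34,\qquad \eta_k=q^{rk},\qquad c_0=\min_{|t|\le3}\big[\varphi(t+\tfrac1{40})-\varphi(t)\big],\qquad c=\frac{q^r4^{-r}c_0}{2b},$$

$$\nu=\frac{c}{8n^2},\qquad \tau=\frac\nu4,\qquad \kappa=\tau\nu.$$

Since $0<c_0\le40^{-r}$, we have

$$9\tau<4^{-r}c_0,\qquad 2\tau<8^{-r}. \tag{3.1}$$

Choose $\rho\in(0,\frac12]$, of order $\nu^{1/\bar r}$, so that

$$|\varphi(t)-\varphi(t')|\le\nu/2\qquad\text{if }|t|,|t'|\le3\text{ and }|t-t'|\le\rho. \tag{3.2}$$

Choose an integer $K\ge1$ with

$$\eta_K\le\tfrac12\mu\rho\,\big(\varepsilon\psi(c/2)\big)^p, \tag{3.3}$$

and put $\sigma=\rho/(8K\psi(b))$. Finally choose $m$, $N$ and $\zeta>0$ so that

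$$C_0M\log(3/\kappa)2^{-m}\le\frac{\tau\eta_K}{4n},\qquad N\ge\frac{20M}{\sigma\psi(\kappa/2)},\qquad \zeta\le\frac{\tau\eta_K}{2(b+1)}. \tag{3.4}$$

With $\mathcal L=\log(2n/(\mu\varepsilon))$, these conditions can be met with

$$K,\ m,\ \log(1/\zeta)=O(\mathcal L),\qquad N=O(n^{6/\bar r}\mathcal L^2). \tag{3.5}$$

Let $e_i$ denote the $i$th unit vector.

**Algorithm 3.1.** Start with $B_0=[0,1]^n$. For $k=0,\dots,K-1$, write $B_k=\prod_j[a_j,a_j+s_j]$ and put $X=\prod_j[a_j-s_j,a_j+2s_j]$. For each coordinate $i$, do the following.

1. Choose a rational $\delta$ with $\eta_k/4\le\delta s_i^r\le\eta_k/2$.
2. For each sign, apply Lemma 2.2 on $X$ to $F\pm\delta e_i$. From the resulting points and weights, compute a number $\xi^\pm$ within $s_i/40$ of the unique zero of $t\mapsto\sum_l\lambda_l\varphi(t-x_i^l)$.
3. If $\xi^+\ge a_i+0.3s_i$, mark the left quarter of $[a_i,a_i+s_i]$. Otherwise, if $\xi^-\le a_i+0.7s_i$, mark the right quarter.

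Remove all marked quarters to obtain $B_{k+1}$. Return $B_K$.

We always have $q^k\le s_j\le1$ and $X\subset Q$. Thus $\delta\le\frac12$, and Lemma 2.2 applies.

The algorithm is deterministic, and the network (2.4) is used only in its analysis. The idea is that a coordinate whose interval cannot be shortened supplies a nonvanishing current for the next round.

Put $\rho_k=\rho(1-k/(2K))$ and

$$U_k=\prod_j[x_j^*-\rho_ks_j,\ x_j^*+\rho_ks_j],$$

where $s_j$ are the sides of $B_k$.

**Lemma 3.2.** *Assume (A). For $k=0,\dots,K$ we have $x^*\in B_k$. In addition, for each $i$ there is a separable field $h^i$ on $U_k$, with continuous nondecreasing components, such that for all $y\in U_k$ and all $j$:*

(a) $|h_j^i(y_j)|\le s_j^r$;

(b) $|h_j^i(y_j)-h_j^i(x_j^*)|\le\nu s_j^r$;

(c) $|h_i^i(x_i^*)|\ge cs_i^r$;

(d) $\langle h^i(y),F(y)\rangle\ge-\eta_k$.

**Proof.** For $k=0$, take the constant fields $h^i=e_i$. Suppose that the assertion holds for some $k<K$.

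*Step 1: a field with no vanishing component.* Choose $t_1,\dots,t_n$ independently and uniformly in $[0,1]$. By (c), after conditioning on all $t_i$ with $i\ne j$,

$$\Pr\Big(\Big|\sum_it_ih_j^i(x_j^*)\Big|<\frac{cs_j^r}{4n}\Big)\le\frac1{2n}.$$

Fix values for which none of these $n$ events occurs, and put $h=(\tau/n)\sum_it_ih^i$. Since $c/(4n)-n\nu=n\nu$, properties (a), (b) and (d) give

$$\kappa s_j^r\le|h_j(y_j)|\le\tau s_j^r,\qquad \langle h(y),F(y)\rangle\ge-\tau\eta_k\qquad(y\in U_k). \tag{3.6}$$

Extend each $h_j$ continuously to $\mathbb R$ by constants.

*Step 2: the smoothed inequality.* Let

$$U'=\prod_j[x_j^*-\rho_{k+1}s_j,\ x_j^*+\rho_{k+1}s_j].$$

For $x\in X$ and $z\in U'$, solve (2.4) with this $h$. Put $A(x,z)=\mathbb EJ$ and $A^*(x,z)=\mathbb EI$. Their $j$th components depend only on $x_j$ and $z_j$.

We have $|x_j-z_j|\le3s_j$ and $4\psi(b)\sigma=\rho_k-\rho_{k+1}$. By Lemma 2.3(iii), both $y$ and $w$ lie in $U_k\subset Q$. Taking expectations in (2.7), after using (3.6), gives

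$$\langle A(x,z),F(x)\rangle+\langle A^*(x,z),F(z)\rangle\ge-\tau\eta_k. \tag{3.7}$$

Fix $z\in U'$. By Lemma 2.3(iv) and (3.4), there is a separable polynomial field $g$ of degree at most $N$ with

$$|g_j-A_j(\cdot,z_j)|\le\frac{\tau\eta_K}{4n}s_j^r\qquad\text{on }X_j.$$

The point $z_j$ lies in $X_j$, at distance at least $s_j/2$ from both endpoints. At those endpoints, $|\gamma\varphi(x_j-z_j)|\ge8^{-r}s_j^r$. By Lemma 2.3(ii) and (3.1), $g_j$ is negative at the left endpoint and positive at the right one. Thus $g/(b+1)$ is admissible.

Fix $i$ and a sign, and let $x^l,\lambda_l$ be the corresponding output of Lemma 2.2. By (2.2) and (3.4),

$$\sum_l\lambda_l\langle A(x^l,z),F(x^l)\pm\delta e_i\rangle\le(b+1)\zeta+\tfrac12\tau\eta_K\le\tau\eta_k. \tag{3.8}$$

Define separable fields on $U'$ by

$$H(z)=\sum_l\lambda_lA^*(x^l,z),\qquad \bar A(z)=\sum_l\lambda_lA(x^l,z),$$

and put $u_j(t)=\sum_l\lambda_l\varphi(t-x_j^l)$. From (3.7) and (3.8),

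$$\langle H(z),F(z)\rangle\ge-2\tau\eta_k\pm\delta\bar A_i(z_i)\qquad(z\in U'). \tag{3.9}$$

By Lemma 2.3, the components of $H$ are continuous and nondecreasing, and

$$|H_j-\gamma u_j|\le\tau s_j^r,\qquad |\bar A_j+\gamma u_j|\le\tau s_j^r,\qquad |H_j|,\,|\bar A_j|\le bs_j^r. \tag{3.10}$$

*Step 3: the root is retained.* Put $z=x^*$ in (3.9). Since $\delta s_i^r\ge\eta_k/4$, we get $\pm\bar A_i(x_i^*)\le8\tau s_i^r$. By (3.10) and (3.1),

$$\pm u_i(x_i^*)\ge-9\tau s_i^r/\gamma>-c_0s_i^r.$$

The zero of $u_i$ lies in $X_i$, and $u_i$ increases by at least $c_0s_i^r$ over any subinterval of $X_i$ of length $s_i/40$. Using both signs, and allowing for the error in $\xi^\pm$, we obtain

$$\xi^+-s_i/20\le x_i^*\le\xi^-+s_i/20.$$

By the marking rule, $x^*\in B_{k+1}$.

*Step 4: the new fields.* The sides of $B_{k+1}$ are $s_j'\in\{qs_j,s_j\}$. Hence $U_{k+1}\subset U'\subset U_k$ and $q^rs_j^r\le(s_j')^r$.

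If a quarter was removed in coordinate $i$, take $q^rh^i$ as the new field. Properties (a)–(d) follow directly, since $s_i'=qs_i$ and $\eta_{k+1}=q^r\eta_k$.

If nothing was removed in coordinate $i$, then $\xi^--\xi^+>0.4s_i$. For at least one sign, the zero of $u_i$ is therefore more than $s_i/40$ from $x_i^*$. For that sign, take $q^rH/b$ as the new field.

Property (a) follows from (3.10). By (3.2) and (3.10),

$$|H_j(z_j)-H_j(x_j^*)|\le(\nu/2+2\tau)s_j^r=\nu s_j^r\qquad(z\in U'),$$

which gives (b). Since $|u_i(x_i^*)|\ge c_0s_i^r$,

$$|H_i(x_i^*)|\ge(4^{-r}c_0-\tau)s_i^r\ge\tfrac124^{-r}c_0s_i^r,$$

which gives (c). Finally, (3.9) and (3.10) yield

$$\langle H(z),F(z)\rangle\ge-(2\tau+b/2)\eta_k\ge-b\eta_k,$$

which gives (d). This completes the induction. □

**Theorem 3.3** (polynomial time). *Fix $1<p<\infty$ and assume (A). Algorithm 3.1 returns a box that contains $x^*$ and has all sides at most $\varepsilon$. It uses*

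$$O\Big(n^{3+12/\bar r}\log^6\frac{2n}{\mu\varepsilon}\Big)$$

*evaluations of $F$, and its running time is polynomial in $n$ and $\log(1/(\mu\varepsilon))$.*

**Proof.** Fix $i$. Take the field $h^i$ of Lemma 3.2 for $k=K$, and extend its components by constants. In each coordinate, solve

$$y_j+\rho_K\psi(h_j^i(y_j))=x_j^*.$$

The left side is an increasing homeomorphism of $\mathbb R$, so a solution exists. By (a), $y\in U_K$. Since $\varphi(y-x^*)=-\rho_K^rh^i(y)$, inequality (1.3) and property (d) give

$$\mu\|y-x^*\|_p^p\le-\rho_K^r\langle h^i(y),F(y)\rangle\le\rho_K^r\eta_K.$$

By (b) and (c), $|y_i-x_i^*|\ge\rho_K\psi(c/2)s_i$. As $\rho_K=\rho/2$, it follows that

$$(\psi(c/2)s_i)^p\le\frac{2\eta_K}{\mu\rho}.$$

Now (3.3) gives $s_i\le\varepsilon$.

The algorithm calls Lemma 2.2 exactly $2nK$ times. By (3.5), each call has $d=O(n^{1+6/\bar r}\mathcal L^2)$ and uses $O(d^2\mathcal L)$ evaluations. This gives the stated count.

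The endpoints of the boxes have $O(K)$ bits, and $\delta$ can be chosen with $O(K)$ bits. After scaling by $s_i$, the function $u_i$ increases by at least a positive constant over each subinterval of $X_i$ of length $1/80$. Hence $\xi^\pm$ can be found from finitely many approximate values of $u_i$, in polynomial time. The total time is therefore polynomial. □

Continuity of $F$ was not used. For Lipschitzian $F$, the algorithm can serve as a safeguard for (1.2).

Start at any $x^0\in[0,1]^n$. If $F(x^k)\ne0$, compute the Newton point $\hat x$ from (1.2). Accept it as $x^{k+1}$ if $\hat x\in Q$ and $\|F(\hat x)\|_p\le\frac12\|F(x^k)\|_p$. Otherwise, let $x^{k+1}$ be the center of the box returned by Algorithm 3.1 with accuracy $\min\{1,\|F(x^k)\|_p/(2nL)\}$, where $L$ is an $\ell_p$ Lipschitz constant of $F$. As usual, the Newton trials are understood in exact arithmetic.

**Theorem 3.4** (global convergence). *Let $F$ be $L$-Lipschitzian near $Q$. Suppose that (2.1) and $\|F\|_\infty\le1$ hold on $Q$, and that $F$ has a root $x^*\in[0,1]^n$. Then the safeguarded method is well defined. It reaches $\|x^k-x^*\|_p\le\varepsilon$ with $O(\log(2n/(\mu\varepsilon)))$ Newton trials and additional time polynomial in $n$ and $\log((1+L)/(\mu\varepsilon))$.*

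*If $F$ is semismooth at $x^*$, the method either terminates at $x^*$ or eventually takes only Newton steps and converges superlinearly. The convergence is quadratic if $F$ is 1-order semismooth at $x^*$.*

**Proof.** By Proposition 2.1, the Newton matrices are nonsingular, (A) holds, and

$$\mu\|x-x^*\|_p\le\|F(x)\|_p\le L\|x-x^*\|_p\qquad(x\in Q). \tag{3.11}$$

Every iteration at least halves the residual, which is initially at most $n$. The required accuracy is reached once the residual is at most $\mu\varepsilon$. Until then, each call of Algorithm 3.1 has tolerance at least $\min\{1,\mu\varepsilon/(2nL)\}$. Theorem 3.3 gives the time bound.

Under semismoothness, Theorem 3.2 of [17] and its estimate (3.3) give $\|\hat x-x^*\|=o(\|x^k-x^*\|)$. Under 1-order semismoothness, the right side is $O(\|x^k-x^*\|^2)$. Since $x^*$ is interior to $Q$, (3.11) shows that $\hat x$ is eventually accepted. □

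Unlike the global theorem of [17], Theorem 3.4 imposes no smallness condition on the jumps of $\partial F$ relative to $\mu$. It assumes accretivity instead. Other recent extensions of the convergence theory include semilocal theorems [18] and global rates for minimization problems [1]. Here $F$ need not be a gradient or a monotone function, and the condition number enters only through its logarithm. The exponents in Theorem 3.3 are large, and we make no claim of practical efficiency.

## 4. Fixed points and complementarity problems

Let $\Pi$ be the componentwise projection onto $[0,1]^n$. It is nonexpansive in every $\ell_p$ norm.

**Theorem 4.1.** *Fix $1<p<\infty$. Let $T:[0,1]^n\to[0,1]^n$ be nonexpansive in the $\ell_p$ norm. A point $x$ with $\|x-T(x)\|_p\le\varepsilon$ can be computed deterministically in time polynomial in $n$ and $\log(1/\varepsilon)$.*

*If $T$ has a given contraction factor $\alpha<1$, its fixed point can be approximated within $\varepsilon$ in time polynomial in $n$, $\log(1/\varepsilon)$ and $\log(1/(1-\alpha))$.*

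**Proof.** In the contractive case, put $F(x)=\frac12(x-T(\Pi x))$. Then $\|F\|_\infty\le1$ on $Q$, and Hölder's inequality gives (1.3) with $\mu=(1-\alpha)/2$. Banach's theorem supplies a root in $[0,1]^n$. Apply Theorem 3.3 with accuracy $\varepsilon/n$.

In the nonexpansive case, put $\theta=\varepsilon/(3n)$. Compute $x\in[0,1]^n$ within $\ell_p$ distance $\varepsilon/3$ of the fixed point $x^*$ of $(1-\theta)T$. Then

$$\|x-T(x)\|_p\le2\|x-x^*\|_p+\theta\|T(x^*)\|_p\le\varepsilon.\qquad\square$$

The next result concerns the mixed complementarity problem on a box: find $x\in[0,1]^n$ such that

$$\langle f(x),y-x\rangle\ge0\qquad\text{for all }y\in[0,1]^n. \tag{4.1}$$

**Corollary 4.2.** *Fix $1<p<\infty$. On $[0,1]^n$, let $f$ be bounded by $L$, $L$-Lipschitzian in the $\ell_p$ norm, and strongly accretive with modulus $\mu$. Then (4.1) has a unique solution, which can be approximated within $\varepsilon$ in time polynomial in $n$ and $\log(L/(\mu\varepsilon))$.*

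**Proof.** After scaling, assume $L=1$. For $x\ne y$, put $v=(x-y)/\|x-y\|_p$ and $u=(f(x)-f(y))/\|x-y\|_p$. The function $\varphi$ is Hölder continuous of order $\bar r$ on $[-2,2]$. Hence there is $C\ge1$ such that

$$\langle\varphi(v-tu),u\rangle\ge\mu-Cnt^{\bar r}\qquad(0<t\le1).$$

Choose a rational $t$ with $\mu/4\le Cnt^{\bar r}\le\mu/2$. Convexity of $\|\cdot\|_p^p$ gives

$$\|v-tu\|_p^p\le1-pt\langle\varphi(v-tu),u\rangle\le1-pt\mu/2.$$

Thus $T(x)=\Pi(x-tf(x))$ is a contraction with factor at most $1-t\mu/2$. Its fixed points are exactly the solutions of (4.1). Apply Theorem 4.1. □

The endpoints $p=1$ and $p=\infty$ are not covered, and our bounds deteriorate as $p$ approaches either one. The corresponding contraction problems include ARRIVAL [9] and simple stochastic games (see [3]), respectively.

## 5. Arbitrary convex sets of nonsingular Jacobians

If only evaluations are counted, the special form of (2.1) is unnecessary. The following argument adapts the balanced-point and centerpoint methods of [3, 10]. Norms in this section are Euclidean.

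**Theorem 5.1.** *Let $\mathcal K$ be a given compact convex set of nonsingular matrices, with $\|V\|\le L$ and $\|V^{-1}\|\le\beta$ for all $V\in\mathcal K$. Suppose that $F:\mathbb R^n\to\mathbb R^n$ is locally Lipschitzian, that $\partial F(x)\subset\mathcal K$ for every $x$, and that $F$ has a root $x^*\in[0,1]^n$. For $0<\varepsilon\le1$, a point within $\varepsilon$ of $x^*$ can be found with $O(n^2\log(2nL\beta/\varepsilon))$ exact evaluations of $F$. No bound on time is asserted.*

**Proof.** Put $\chi=L\beta\ge1$ and $\delta=\varepsilon/(3\chi^2)$. Take a $\delta$-net $Z\subset[0,1]^n$ with $\log|Z|=O(n\log(2n/\delta))$, and let $z^*\in Z$ be within $\delta$ of $x^*$. Say that $z$ *agrees* with $(x,u)$ if

$$\|x-z\|\ge2\chi\delta,\qquad \operatorname{dist}(u,\mathcal K(x-z))\le L\delta.$$

We stop when $\|F(x)\|\le\varepsilon/\beta$. Since $F(x)\in\mathcal K(x-x^*)$, this implies $\|x-x^*\|\le\varepsilon$. If we do not stop at $x$, then $z^*$ agrees with $(x,F(x))$.

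We claim that for every nonempty $S\subset Z$ there is an $x$ such that, for every $u$, at most $n|S|/(n+1)$ members of $S$ agree with $(x,u)$. The theorem follows by querying such points and discarding the candidates that disagree, because $z^*$ is never discarded.

Suppose that the claim is false. For each $x$, let $W(x)$ be the nonempty set of $u$ for which more than $n|S|/(n+1)$ candidates agree with $(x,u)$. This multifunction is locally bounded and has a closed graph. Any $n+1$ members of $W(x)$ have a common agreeing candidate. By Carathéodory's theorem and the convexity of $\mathcal K$, every $u\in\operatorname{co}W(x)$ also has an agreeing candidate.

Fix $V_0\in\mathcal K$ and a closed ball $B$ about the origin with radius $R>\chi(\sqrt n+\delta)$. Apply Kakutani's theorem to

$$(x,u)\mapsto\{\operatorname{proj}_B(x-V_0^{-1}u)\}\times\operatorname{co}W(x)$$

on the product of $B$ and a sufficiently large ball. We obtain $x\in B$ and $u\in\operatorname{co}W(x)$ with $u=-tV_0x$, where $t\ge0$, and $t=0$ unless $\|x\|=R$. For an agreeing candidate $z$, write $u=V(x-z)+w$ with $V\in\mathcal K$ and $\|w\|\le L\delta$.

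If $t=0$, then $\|x-z\|\le\chi\delta$, contrary to agreement. If $t>0$, then $(V+tV_0)x=Vz-w$. Since $(V+tV_0)/(1+t)\in\mathcal K$, this gives $R\le\chi(\sqrt n+\delta)$, again a contradiction. □

Taking $\mathcal K$ to consist of the identity minus all matrices of induced norm at most $\alpha<1$, we see that Theorem 5.1 covers contractions of $\mathbb R^n$ in any given norm.
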